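# Optimal Information Distillation via Multiscale Bregman Codebooks

Claude

*Autonomous unpublished manuscript*

## Abstract

Information distillation asks how much of the mutual information between a label $X$ and an observation $Y$ can be kept when $Y$ is quantized to $M$ cells. For binary labels with $I(X;Y)=\beta$, about $\log(1/\beta)$ cells are necessary and sufficient to keep a constant fraction in the worst case. For $d$ classes, the known guarantee uses roughly $(\log(d/\beta))^{\gamma(d-1)}$ cells to keep a fraction $\gamma$, and it has no matching converse. We determine the worst-case retained information up to universal constants, simultaneously for all $d$, $M$ and $\beta$. For $\beta\le1$, the retained fraction is of order
$$\min\Big\{1,\ \frac1d\log\Big(1+\frac{M}{\log(e/\beta)}\Big)\Big\}.$$
Thus $\log(1/\beta)$ enters the number of cells to the first power, whatever the number of classes. For fixed $d$ and $M$ we also find the exact asymptotics: as $\beta\to0$, the retained fraction is $(2+o(1))(M-1)/((d-1)\log(1/\beta))$. Finally, we determine the worst-case information lost by fine quantizers, with constants independent of $d$.

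## 1 Introduction

Word clustering, splitting a node of a decision tree, and learning a discrete representation all replace an observation $Y$ by a code $Z=Q(Y)$ with $M$ possible values. When the goal is to predict a label $X\in[d]$, a standard measure of the code's quality is $I(X;Z)$, the reduction in optimal log loss that it provides (Slonim & Tishby, 1999; Dhillon et al., 2003). Nazer et al. (2017) and Bhatt et al. (2021) asked what can be guaranteed about the best code knowing only that $I(X;Y)\ge\beta$. They resolved the order of the answer for $d=2$. For general $d$, their guarantee has the form
$$M\approx\big(\log(d/\beta)\big)^{\gamma(d-1)}\quad\Longrightarrow\quad \max_Q I(X;Q(Y))\ge\gamma\beta. \tag{$\star$}$$

This leaves three questions. First, the binary converse forces only one factor of $\log(1/\beta)$, so the growing exponent in $(\star)$ might be unnecessary. Second, $(\star)$ does not describe how the problem becomes easier as $\beta$ approaches $\log d$. Third, the known upper and lower bounds have different leading constants even for $d=2$.

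We answer all three. A conditional Bregman bias–variance decomposition reduces quantizer design to finding a small codebook of predictions, which need be neither calibrated nor normalized. We then build codebooks in which all $d$ coordinates share a single scale. Consequently, the cost of describing the scale is paid only once.

**Takeaways.**

- **The worst case is determined for all parameters.** Theorem 4.1 gives matching bounds for every $d$, $M$ and $\beta$. For $\beta\le1$, keeping half of the information takes $e^{\Theta(d)}\log(e/\beta)$ cells.
- **Each additional cell has an exact value.** As $\beta\to0$, every cell beyond the first is worth a fraction $2/((d-1)\log(1/\beta))$ of the information (Theorem 5.1).
- **Fine quantization has dimension-free constants.** The worst-case loss is of order $\min\{\beta,1\}(L/M)^{2/(d-1)}$, where $L=1+\log_+(1/\beta)$ (Theorem 6.1).

## 2 Related Work

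The closest works are Nazer et al. (2017) and Bhatt et al. (2021). Our converses use their idea of spreading information evenly over logarithmically many scales. Pensia et al. (2024) establish a similar logarithmic loss for quantization in binary hypothesis testing. We also use three devices familiar from distribution testing and distributed estimation: paired perturbations of the uniform distribution (Paninski, 2008), the level-one inequality on the hypercube (as in Han et al., 2018), and random partitions of the alphabet (Acharya et al., 2020).

A second line of work studies the additive loss $I(X;Y)-I(X;Z)$. Its worst-case decay for fixed $d$ is $M^{-2/(d-1)}$ (Tal, 2017; Kartowsky & Tal, 2019). The prefactor in that upper bound grows with $d$ and does not shrink with $\beta$. Tang (2022) studies the related problem of covering the simplex in KL divergence. Computing a good quantizer for a given distribution is a separate question (Chaudhuri & McGregor, 2008; Kurkoski & Yagi, 2014; Cicalese & Laber, 2018).

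## 3 Preliminaries

**Notations.** Logarithms are natural unless a base is shown, $a_+=\max\{a,0\}$, $\log_+a=(\log a)_+$, and $\|\cdot\|$ is the Euclidean norm. The symbols $\lesssim,\gtrsim,\asymp$ hide only universal positive constants.

**Problem Setup.** Let $X\in[d]$ and let $Y$ take values in any measurable space. Write $p$ for the law of $X$ and $P=P_{X|Y}$ for the random posterior. Labels with $p_x=0$ are omitted from all sums. For integers $d,M\ge2$ and $0<\beta\le\log d$, define
$$I_M(X;Y)=\sup_{Q:\mathcal Y\to[M]}I(X;Q(Y)),\qquad \Phi(d,M,\beta)=\inf_{I(X;Y)\ge\beta}I_M(X;Y),$$
where the infimum is over all joint laws. Throughout, $L=1+\log_+(1/\beta)$.

**Background on Bregman Divergence.** For nonnegative vectors, let
$$D(a,b)=\sum_x\Big(a_x\log\frac{a_x}{b_x}-a_x+b_x\Big).$$
Then $I(X;Y)=\mathbb E D(P,p)$. For a bounded random vector $A$ and a fixed vector $b$, the bias–variance decomposition (Banerjee et al., 2005; Pfau, 2013) is
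$$\mathbb E D(A,b)=\mathbb E D(A,\mathbb EA)+D(\mathbb EA,b). \tag{1}$$
Let $\psi(t)=e^t-1-t$. We define the *gain* of a codeword $f\in\mathbb R^d$ as
$$G(P,f)=D(P,p)-D(P,pe^f)=\langle P-p,f\rangle-\sum_xp_x\psi(f_x).$$
We call the two terms on the right the *linear term* and the *cost*.

The next lemma applies (1) conditionally at two reference points, so that the variance term cancels. Xu et al. (2025) use this cancellation to compare a student model with its teacher.

**Lemma 3.1.** *(i) Let $Z=Q(Y)$ and $\bar P=\mathbb E[P\mid Z]$. For any positive vectors $q_1,\dots,q_M$,*
$$I(X;Y)-I(X;Z)=\mathbb ED(P,\bar P)\le\mathbb ED(P,q_Z).$$
*(ii) If $\mathcal C$ is a random set of at most $N$ codewords, independent of $Y$, then*
$$I_M(X;Y)\ge\min\Big\{1,\frac{M-1}N\Big\}\ \mathbb E\max_{f\in\mathcal C}G(P,f)_+.$$

**Previous Distillation Result.**

**Theorem 3.2** (Bhatt et al., 2021; informal). *For $d=2$ and small $\beta$, order $\log(1/\beta)$ cells are sufficient, and in the worst case necessary, to keep a constant fraction of $\beta$. For $d>2$, roughly $(\log(d/\beta))^{\gamma(d-1)}$ cells suffice to keep a fraction $\gamma$.*

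Our proofs do not rely on this theorem.

## 4 Retained Information through Codebooks

**Theorem 4.1.** *For $d,M\ge2$ and $0<\beta\le\log d$, put*
$$R=\log\Big(1+\frac ML\Big),\qquad T=\frac{(e^\beta-1)R}{d},\qquad \lambda=\frac{\log d}{1+\log d-\beta}.$$
*Then*
$$\Phi(d,M,\beta)\asymp\min\Big\{\beta,\ \lambda\log\Big(1+\frac T\lambda\Big)\Big\}.$$

The formula simplifies as follows.

| Regime | Order of $\Phi(d,M,\beta)$ |
|---|---|
| $\beta\le1$ | $\beta\min\{1,\ d^{-1}\log(1+M/L)\}$ |
| $1\le\beta\le\frac12\log d$ | $\min\{\beta,\ \log(1+d^{-1}e^\beta\log M)\}$ |
| $\beta=\log d$ | $\min\{\log d,\ \log M\}$ |

Achievability rests on two random codebooks, each depending on the joint law only through $p$. In the next two lemmas, $P$ is a fixed distribution and the expectation is over the codebook. The first codebook serves all posteriors at a given divergence from the prior.

**Lemma 4.2** (Scale codebook). *For every integer $1\le m\le d$ and every $u>0$, there is a random set $\mathcal C_u$ of at most $16^m$ codewords such that, whenever $u\le D(P,p)\le2u$,*
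$$\mathbb E\max_{f\in\mathcal C_u}G(P,f)\ge\frac{m}{96d}D(P,p).$$

The second serves posteriors that greatly exceed the prior on some labels.

**Lemma 4.3** (Spike codebook). *For every integer $m\ge1$, there is a random set $\mathcal D$ of at most $16^m$ codewords with the following property. If $0\le t_x\le\log_+(P_x/p_x)$ for all $x$ and $\sum_x\min\{t_x,t_x^2\}\le m$, then for every $\eta\in(0,1]$,*
$$\mathbb E\max_{f\in\mathcal D}G(P,\eta f)_+\ge\frac\eta4\langle P-p,t\rangle-\frac54\eta^2.$$

**Remark 4.1.** For small $\beta$, we take the union of $O(L)$ scale codebooks, one spike codebook and one further codeword. The total size is $O(L\,16^m)$, and the retained fraction is $\Omega(m/d)$. Taking a union over scales is what keeps the power of $L$ equal to one.

## 5 Few Cells: The Exact Constant

When the signal is weak and $d,M$ are fixed, the constants in Theorem 4.1 can be made to match.

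**Theorem 5.1.** *For fixed $d,M\ge2$,*
$$\lim_{\beta\to0}\ \frac{\log(1/\beta)}{\beta}\ \Phi(d,M,\beta)=\frac{2(M-1)}{d-1}.$$

**Remark 5.1.** In the asymptotically extremal examples, the posterior usually equals the prior, and one cell is spent on this event. Otherwise the posterior moves in a uniformly random direction, by a distance with an inverse-square tail. Each remaining cell captures one of $d-1$ directions at one of about $\log(1/\beta)$ scales. The theorem shows that no other law is asymptotically harder, even if its prior degenerates with $\beta$.

## 6 Many Cells: From Retained to Lost Information

Once most of the information is kept, the remaining loss is the more informative quantity. Define
$$\Psi(d,M,\beta)=\sup_{I(X;Y)\le\beta}\big\{I(X;Y)-I_M(X;Y)\big\}.$$

**Theorem 6.1.** *There is a universal constant $C_0$ such that, whenever $M\ge C_0^{d-1}L$,*
$$\Psi(d,M,\beta)\asymp\min\{\beta,1\}\Big(\frac LM\Big)^{2/(d-1)}.$$

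Taking $\beta=\log d$ gives the power law of Kartowsky & Tal (2019) with a prefactor independent of $d$ in this range of $M$. Together, Theorems 4.1 and 6.1 give the sharp replacement for $(\star)$.

**Corollary 6.2.** *Let $\beta\le1$ and $0<\gamma\le\frac12$, and let $M^*$ be the least $M\ge2$ with $\Phi(d,M,\beta)\ge\gamma\beta$. For universal constants $c,C>0$,*
$$(e^{c\gamma d}-1)\log\frac e\beta\ \le\ M^*\ \le\ 2+(e^{C\gamma d}-1)\log\frac e\beta.$$

## 7 Conclusion and Limitations

We determined, up to universal constants, how much label information an $M$-cell quantizer can always keep. The number of classes and the weakness of the signal contribute separate factors to the required number of cells. We did not optimize the constants in Theorems 4.1 and 6.1. The exact constant is established only for fixed $d$ and $M$, and the exact limit when $M$ is proportional to $\log(1/\beta)$ remains open. Our quantizers also use the true posterior, so we do not address the cost of estimating it from data.

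## References

- Acharya, J., Canonne, C. L., and Tyagi, H. Inference under information constraints II: Communication constraints and shared randomness. *IEEE Trans. Inf. Theory*, 2020.
- Banerjee, A., Merugu, S., Dhillon, I. S., and Ghosh, J. Clustering with Bregman divergences. *JMLR*, 2005.
- Bhatt, A., Nazer, B., Ordentlich, O., and Polyanskiy, Y. Information-distilling quantizers. *IEEE Trans. Inf. Theory*, 2021.
- Chaudhuri, K. and McGregor, A. Finding metric structure in information theoretic clustering. *COLT*, 2008.
- Cicalese, F. and Laber, E. Information theoretical clustering is hard to approximate. arXiv:1812.07075, 2018.
- Dhillon, I. S., Mallela, S., and Kumar, R. A divisive information-theoretic feature clustering algorithm for text classification. *JMLR*, 2003.
- Han, Y., Özgür, A., and Weissman, T. Geometric lower bounds for distributed parameter estimation under communication constraints. *COLT*, 2018.
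- Kartowsky, A. and Tal, I. Greedy-merge degrading has optimal power-law. *IEEE Trans. Inf. Theory*, 2019.
- Kurkoski, B. M. and Yagi, H. Quantization of binary-input discrete memoryless channels. *IEEE Trans. Inf. Theory*, 2014.
- Nazer, B., Ordentlich, O., and Polyanskiy, Y. Information-distilling quantizers. *ISIT*, 2017.
- Paninski, L. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.
- Pensia, A., Jog, V., and Loh, P.-L. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. *IEEE Trans. Inf. Theory*, 2024.
- Pfau, D. A generalized bias-variance decomposition for Bregman divergences. Manuscript, 2013.
- Slonim, N. and Tishby, N. Agglomerative information bottleneck. *NIPS*, 1999.
- Szarek, S. J. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.
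- Tal, I. On the construction of polar codes for channels with moderate input alphabet sizes. *IEEE Trans. Inf. Theory*, 2017.
- Tang, J. *Divergence Covering*. PhD thesis, MIT, 2022.
- Vaaler, J. D. A geometric inequality with applications to linear forms. *Pacific J. Math.*, 1979.
- Xu, G., Yao, W., Wang, Z., and Liu, Y. Weak-to-strong generalization via Bregman bias–variance decomposition. arXiv:2505.24313, 2025.

# Appendix

For a fixed posterior $P$, we write
$$\ell_x=P_x/p_x,\qquad \varphi(\ell)=\ell\log\ell-\ell+1,\qquad r_x=p_x\varphi(\ell_x),\qquad r=\sum_xr_x=D(P,p).$$
The power series of $\psi$ gives $\psi(-t)\le\psi(t)$ and $\psi(\eta t)\le\eta^2\psi(t)$ for $t\ge0$ and $\eta\in[0,1]$. It also gives $\psi(t)\le t^2$ for $|t|\le1$. We use Khintchine's inequality $\mathbb E|\sum_x\sigma_xv_x|\ge\|v\|/\sqrt2$ for independent uniform signs $\sigma_x$ (Szarek, 1976).

## A Omitted Proofs in Section 3

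### A.1 Proof of Lemma 3.1

(i) Conditionally on $Z$, apply (1) with $b=p$ and with $b=q_Z$. This gives
$$\mathbb ED(P,p)=\mathbb ED(P,\bar P)+\mathbb ED(\bar P,p),\qquad \mathbb ED(P,q_Z)=\mathbb ED(P,\bar P)+\mathbb ED(\bar P,q_Z).$$
The claim follows because $\mathbb ED(\bar P,p)=I(X;Z)$ and $D\ge0$.

(ii) Keep a uniformly random subset of $\min\{M-1,|\mathcal C|\}$ codewords and add the zero codeword. Let $Z$ index the codeword of largest gain. For each realization of the codebook, part (i) with $q_z=pe^{f_z}$ gives $I_M(X;Y)\ge\mathbb E_Y\max_zG(P,f_z)$. For each $P$, the best codeword of $\mathcal C$ is kept with probability at least $\min\{1,(M-1)/N\}$. Averaging proves the claim. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Lemma 4.2

Let $\psi^{-1}$ be the inverse of $\psi$ on $[0,\infty)$. We first show that
$$|P_x-p_x|\,\psi^{-1}(a/p_x)\ge\sqrt{a\,r_x}\qquad\text{for }0\le a\le r_x. \tag{2}$$
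Assume $\ell=\ell_x\ne1$ and put $t=\varphi(\ell)/|\ell-1|$.

- If $\ell<1$, then $\varphi(\ell)\le(1-\ell)^2$. Hence $t\le1-\ell$ and $\psi(t)\le t^2\le\varphi(\ell)$.
- If $\ell>1$, then $t\le\log\ell$. Hence $\psi(t)\le t(e^t-1)\le\varphi(\ell)$.

This proves (2) at $a=r_x$. Smaller $a$ follow from $\psi^{-1}(\eta^2s)\ge\eta\psi^{-1}(s)$.

Set $b=um/(288d^2)$. Partition the labels into blocks $B_1,\dots,B_m$ of size at most $2d/m$, and draw independent uniform signs $\sigma_x$. For every $s\in\{\pm1\}^m$ and all integers $n_j\ge0$ with $\sum_jn_j\le2m$, include the codeword
$$f_x=s_j\sigma_x\,\psi^{-1}(bn_j/p_x),\qquad x\in B_j.$$
There are at most $2^m\binom{3m}m\le16^m$ codewords. Each has cost at most $(2d/m)\,b\sum_jn_j\le4bd$.

Given $P$, let $\rho_j=\sum_{x\in B_j}r_x$, $n_j=\lceil m\rho_j/r\rceil$ and $a_j=bn_j$. Then $\sum_jn_j\le2m$. Choose $s_j$ so that block $j$ contributes nonnegatively to the linear term. Labels in $B_j$ with $r_x<a_j$ account for at most $2da_j/m$ of $\rho_j$. By (2) and Khintchine's inequality, the expected contribution of block $j$ is at least
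$$\sqrt{\frac{a_j}2\Big(\rho_j-\frac{2da_j}m\Big)_+}\ \ge\ \sqrt{\frac{a_j\rho_j}2}-a_j\sqrt{\frac dm}.$$
Since $a_j\ge bm\rho_j/r$ and $m\le d$, these contributions sum to at least $\sqrt{bmr/2}-2bd$. For $u\le r\le2u$, the expected gain is therefore at least
$$\sqrt{\frac{bmr}2}-6bd=\frac md\Big(\frac{\sqrt{ur}}{24}-\frac u{48}\Big)\ge\frac{mr}{96d}.\qquad∎$$

### B.2 Proof of Lemma 4.3

Put $v=P-p$, $\alpha_x=\min\{t_x,1\}$ and $a_x=\lfloor t_x\rfloor$. Then $\alpha+a\ge t$, $\|\alpha\|^2\le m$ and $\sum_xa_x\le m$. Also, $v_x>0$ whenever $t_x>0$. The codebook is the union of two families.

*First family.* Assign each label independently to one of $m$ blocks, uniformly at random, and draw independent uniform signs $\sigma_x$. Include the $2^m$ vectors defined by $f_x=s_j\sigma_x$ for $x\in B_j$, where $s\in\{\pm1\}^m$. Let $B(x)$ be the block containing $x$. By the Khintchine and Cauchy–Schwarz inequalities,
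$$\mathbb E\max_f\langle v,f\rangle\ge\frac1{\sqrt2}\,\mathbb E\sum_j\|v_{B_j}\|\ge\frac1{\sqrt2}\sum_{x:\alpha_x>0}v_x\alpha_x\,\mathbb E\frac1{\|\alpha_{B(x)}\|}\ge\frac12\langle v,\alpha\rangle.$$
The last step uses Jensen's inequality and $\mathbb E\|\alpha_{B(x)}\|^2\le2$. The cost of $\eta f$ is at most $\eta^2$, so this family gains at least $\frac\eta2\langle v,\alpha\rangle-\eta^2$ in expectation.

*Second family.* Draw $\lceil e^{2m}\rceil$ independent vectors with i.i.d. geometric coordinates, where $\Pr(\xi_x\ge k)=e^{-2k}$ for integers $k\ge0$. Each vector dominates $a$ coordinatewise with probability at least $e^{-2m}$. Hence at least one does so with probability at least $1/2$.

On this event, memorylessness shows that the first such vector is distributed as $a+\xi$, with $\xi$ a fresh draw. Since $\sum_xv_x=0$, its expected linear term is $\langle v,a\rangle$. Moreover, $p_xe^{a_x}\le p_x+P_x$ and $\mathbb Ee^{\xi_x}=1+e^{-1}$, so its expected cost is at most $3$. After scaling by $\eta$, the expected positive gain of this family is at least $\frac12(\eta\langle v,a\rangle-3\eta^2)$.

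The union has at most $2^m+\lceil e^{2m}\rceil\le16^m$ elements. Averaging the two bounds proves the lemma. ∎

### B.3 Proof of Theorem 4.1: Achievability

**Step 1: applying the spike codebook.** Define
$$\tilde p_x=p_x+\frac1d,\qquad \iota_x=\log\frac{P_x}{\tilde p_x},\qquad r'=\sum_xP_x\iota_x.$$
Then $\iota_x\le\min\{\log d,\log\ell_x\}$ and $\sum_xe^{\iota_x}\le d$. By Jensen's inequality,
$$\mathbb Er'=I(X;Y)-\sum_xp_x\log\frac{\tilde p_x}{p_x}\ge\beta-\log2. \tag{3}$$
For $1\le r_0<\log d$, let
$$\tau=\frac{me^{r_0}}d,\qquad \kappa=\frac{\log d}{\log d-r_0},\qquad 0<\mu\le\min\big\{\kappa,\ \max\{\tau,\sqrt\tau\}\big\}.$$
The vector $t_x=\mu(\iota_x-r_0)_+$ satisfies the hypotheses of Lemma 4.3:

- The bounds $\mu\le\kappa$ and $\iota_x\le\log d$ give $t_x\le(\iota_x)_+$.
- Since $\max\{z,z^2\}\le e^z$ for $z\ge0$, we have $\sum_xt_x\le\mu m/\tau$ and $\sum_xt_x^2\le\mu^2m/\tau$. At least one of these bounds is at most $m$.

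Where $t_x>0$, we have $P_x\ge ep_x$ and hence $P_x-p_x\ge P_x/2$. Thus, for every $P$,
$$\mathbb E\max_{f\in\mathcal D}G(P,\eta f)_+\ge\frac{\eta\mu}8(r'-r_0)-\frac54\eta^2. \tag{4}$$

From now on, take $m=\max\{1,\min\{d,\lfloor\log_{16}(M/L)\rfloor\}\}$. Then $m\gtrsim\min\{d,R\}$.

**Step 2: the case $\beta<3$.** We cover every posterior with $r\ge\beta/2$.

- If $\beta/2\le r<4$, use the codebooks $\mathcal C_u$ for $u\in\{\beta/2,\beta,2\beta,\dots\}$ with $u<4$. There are at most $4L$ of them, and one gains at least $mr/(96d)$.
- If $r\ge4$ and $r'\ge r/2$, then $\log d\ge r'\ge2$. Apply (4) with $r_0=1$, $\mu=\sqrt{m/d}$ and $\eta=\mu/20$. The gain is at least $m(2r'-3)/(320d)\ge mr/(1280d)$.
- If $r\ge4$ and $r'<r/2$, the codeword $\log(\tilde p/p)$ gains at least $r-r'-1\ge r/4$.

Posteriors with $r<\beta/2$ contribute at most $\beta/2$ to $\mathbb Er$. The union of these codebooks has size at most $6L\,16^m$ and expected positive gain at least $m\beta/(2560d)$.

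If $M\ge16L$, the prefactor in Lemma 3.1(ii) is at least $1/12$. Otherwise $m=1$, and the prefactor is at least $M/(192L)\ge R/192$. In both cases,
$$I_M(X;Y)\gtrsim\beta\min\{1,R/d\}\gtrsim\min\{\beta,T\}.$$
This suffices because $T\ge\lambda\log(1+T/\lambda)$.

**Step 3: the case $\beta\ge3$.** Now $L=1$ and $\lambda\ge1$. We use only the scaled spike codebook, for which the prefactor in Lemma 3.1(ii) is at least $1/16$.

Let $T_m=me^\beta/d$. For $1\le j\le\beta-2$, choose $r_0=\beta-1-j$. Then
$$\tau=T_me^{-1-j},\qquad \kappa=\frac{\log d}{(\log d)/\lambda+j}\in[1,\lambda].$$
By (3) and (4), the expected gain is at least $\eta\mu j/8-5\eta^2/4$. This is at least $\eta\mu j/16$ whenever $\eta\le\mu j/20$.

If $T_m\le e\lambda$, take $j=1$. Then $\tau\le\lambda/e\le\kappa$, because $(\log d)/\lambda\ge1$. We may therefore take $\mu=\max\{\tau,\sqrt\tau\}$ and $\eta=\min\{1,\mu\}/20$. The gain is at least $\tau/320\gtrsim T_m$.

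If $T_m>e\lambda$, take $j=\min\{\beta-2,\log(T_m/\lambda)\}$. Then $\tau\ge\lambda/e$, so $\mu=\kappa/e$ is allowed, and
$$\mu j\ge\frac1{2e}\min\{\lambda j,\log d\}\ge\frac1{2e}.$$
With $\eta=1/200$, the gain is $\gtrsim\min\{\lambda j,\log d\}$.

In either case, $I_M(X;Y)\gtrsim\min\{\beta,\lambda\log(1+T_m/\lambda)\}$. If $m<d$, then $T_m\gtrsim T$. If $m=d$, then $\lambda\log(1+T_m/\lambda)\ge\log(1+e^\beta)\ge\beta$. ∎

### B.4 Proof of Theorem 4.1: Converse

Revealing a uniform label with probability $\beta/\log d$, and erasing it otherwise, shows that $\Phi\le\beta$. Note also that $\lambda\ge0.4$ for all admissible parameters.

**Step 1: the case $\beta\le1/8$.** It suffices to prove $\Phi\lesssim\beta R/d$, because $\lambda\log(1+T/\lambda)\gtrsim\min\{1,T\}$. Set
$$n=\lfloor d/2\rfloor,\qquad K=\Big\lfloor\log_4\frac1{2\beta}\Big\rfloor\asymp L,\qquad \alpha^2=\frac{2\beta}K.$$
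Let the amplitude $a$ equal $\alpha2^k$ with probability $w_k=4^{-k}$ for $k=1,\dots,K$, and equal zero otherwise. Then $a\le1$. Let $S$ be an independent uniform element of $\{\pm1\}^n$, and let $Y=(a,S)$. On the label set $[n]\times\{\pm1\}$, define
$$P_{(i,s)}=\frac{1+asS_i}{2n}.$$
The prior is uniform, and Pinsker's inequality gives $I(X;Y)\ge\mathbb Ea^2/2=\beta$.

Fix a quantizer. Put $\theta_{zk}=\Pr(Z=z\mid a=\alpha2^k)$ and $m_z=\sum_kw_k\theta_{zk}\le\Pr(Z=z)$. Cells with $m_z=0$ contribute nothing below. Since $S$ is sub-Gaussian, any event $E$ of probability $\theta$ satisfies the level-one inequality $\|\mathbb E[S\mathbf 1_E]\|\le\theta\sqrt{2\log(1/\theta)}$. Bounding KL divergence by $\chi^2$ divergence gives
$$I(X;Z)\le\sum_z\frac{\|\mathbb E[aS\mathbf 1_{Z=z}]\|^2}{n\Pr(Z=z)}\le\frac{2\alpha^2}n\sum_z\frac1{m_z}\Big(\sum_k\sqrt{w_k}\,\theta_{zk}\sqrt{\log(1/\theta_{zk})}\Big)^2. \tag{5}$$

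Let $A=\log(1+M/K)$ and $\delta=e^{-A}$. We split
$$\sqrt{\log(1/\theta)}\le\sqrt A+\sqrt{\log_+(\delta/\theta)}.$$
For the first part, Cauchy–Schwarz gives
$$\sum_z\frac A{m_z}\Big(\sum_k\sqrt{w_k}\,\theta_{zk}\Big)^2\le A\sum_{z,k}\theta_{zk}=AK.$$
For the second part, only terms with $\theta_{zk}<\delta$ matter. Use $\sqrt{\log_+s}\le s^{1/4}$ and $\theta_{zk}\le m_z/w_k$. With $u_k=\delta w_k/m_z$,
$$\sum_k\sqrt{w_k}\,\theta_{zk}\sqrt{\log_+(\delta/\theta_{zk})}\le\sqrt{\delta m_z}\sum_k\min\{u_k^{1/2},u_k^{-1/4}\}\le6\sqrt{\delta m_z}.$$
The last step holds because $(u_k)$ is geometric with ratio $1/4$.

Finally, $M\delta\le KA$, since $s/(1+s)\le\log(1+s)$. Substituting into (5),
$$I(X;Z)\le\frac{4\alpha^2}n(AK+36M\delta)\le\frac{296\,\beta A}n\lesssim\frac{\beta R}d.$$

**Step 2: the case $\beta>1/8$.** Here $T\asymp e^\beta(\log M)/d$. Consider the *list model*, in which $Y=(U_1,\dots,U_t)$ has i.i.d. uniform entries in $[d]$, and $X=U_J$ for an independent uniform index $J$. Then $I(X;Y)\ge\log(d/t)$. Since $X$ is independent of $J$ and the entries are independent,
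$$I(X;Z)\le I(X;Z\mid J)=\frac1t\sum_{i=1}^tI(U_i;Z)\le\frac{\log M}t. \tag{6}$$
Taking $t=\lfloor de^{-\beta}\rfloor$ gives $\Phi\lesssim T$. This proves the claim when $T\le e\lambda$.

Suppose $T>e\lambda$ and put $j=\log(T/\lambda)>1$. We must show that $\Phi\lesssim\lambda j$. If $j\ge\beta$, this follows from $\Phi\le\beta$.

Otherwise, let $Y$ reveal a uniform $X$ with probability $w=j/(\log d-\beta+j)$. With the remaining probability, use the list model with $t=\lfloor de^{j-\beta}\rfloor$. The observation includes a flag indicating which case occurred, and this flag is independent of $X$. Hence
$$I(X;Y)\ge w\log d+(1-w)(\beta-j)=\beta.$$
Conditioning on the flag and applying (6),
$$I(X;Z)\le w\log d+\frac{\log M}t\lesssim\lambda j+Te^{-j}\le2\lambda j.\qquad∎$$

## C Omitted Proofs in Section 5

Fix $\varepsilon\in(0,1/10)$. All $o(1)$ terms refer to $\beta\to0$ with $d,M,\varepsilon$ fixed, and are uniform in the joint law. Since $\varphi''(\ell)=1/\ell$,
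$$\frac{(\ell-1)^2}{2(1+s)}\le\varphi(\ell)\le\frac{(\ell-1)^2}{2(1-s)}\qquad\text{whenever }|\ell-1|\le s<1. \tag{7}$$

### C.1 Proof of Theorem 5.1: Achievability

Merge all labels with $p_x<\beta^2$ into the most likely label. This reduces $I(X;Y)$ by at most $d\,h(\beta^2)=o(\beta)$, where $h$ is the binary entropy, and cannot increase $I_M$. A smaller alphabet only increases the constant to be proved. We may therefore assume that all $d$ labels have $p_x\ge\beta^2$ and that $\mathbb Er\ge(1-o(1))\beta$.

**Step 1: a measure on codewords.** Let $\nu$ be the sum of two finite measures.

The first places mass $1320d/\varepsilon^7$ on each of the coordinate vectors $\pm\frac{\varepsilon^2}2e_x$ and $2^je_x$, for $x\in[d]$ and integers $0\le j\le\log_2\log(1/\beta)$.

For the second, let $\theta$ be a uniform unit vector in the $(d-1)$-dimensional space $(\sqrt p)^\perp$. Give $t\in[\varepsilon\sqrt\beta,4]$ the measure $2\,dt/t$. Map $(t,\theta)$ to the codeword
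$$f_x=\frac{t\theta_x}{\sqrt{p_x}}\,\mathbf 1\big\{t|\theta_x|\le\varepsilon\sqrt{p_x}\big\}.$$

The total mass is $|\nu|=(1+o(1))\log(1/\beta)$. We claim that every $P$ with $r\ge\varepsilon\beta$ has a set $W_P$ of codeword indices, with $\nu(W_P)$ bounded in terms of $d$ and $\varepsilon$, such that
$$\int_{W_P}G(P,f)_+\,d\nu\ge\Big(\frac2{d-1}-O(\sqrt\varepsilon)\Big)r. \tag{8}$$
To prove this, let $B=\{x:|\ell_x-1|>\varepsilon^2\}$.

**Step 2: the case $\sum_{x\in B}r_x\ge\varepsilon^3r$.** Choose $x\in B$ with $r_x\ge\varepsilon^3r/d$.

If $\ell_x\le e^4$, then $r_x\le165p_x$, and one of the codewords $\pm\frac{\varepsilon^2}2e_x$ gains at least $p_x\varepsilon^4/4$.

If $\ell_x>e^4$, then $\ell_x\le\beta^{-2}$ ensures that some available $j$ satisfies $\frac14\log\ell_x<2^j\le\frac12\log\ell_x$. The codeword $2^je_x$ gains at least
$$p_x\Big(\tfrac14\ell_x\log\ell_x-\sqrt{\ell_x}\Big)\ge r_x/8.$$

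In both cases, a single atom gains at least $\varepsilon^7r/(660d)$. Taking $W_P$ to be that atom proves (8).

**Step 3: the remaining case.** Here $r\le1$ by (7). Convexity and (7) give $\varphi(\ell_x)\ge\varepsilon^2|\ell_x-1|/3$ on $B$, so
$$\sum_{x\in B}|P_x-p_x|\le3\varepsilon r.$$
Let $v_x=(P_x-p_x)/\sqrt{p_x}$ outside $B$ and $v_x=0$ on $B$. Then $|\langle v,\sqrt p\rangle|\le3\varepsilon r$. By (7), the projection $\bar v$ of $v$ onto $(\sqrt p)^\perp$ satisfies $\|\bar v\|^2=(2+O(\varepsilon))r$ and $\|\bar v\|\le2\sqrt r$.

Consider the codeword indexed by $(t,\theta)$. Its cost is at most $(1+\varepsilon)t^2/2$. On coordinates outside $B$ that were set to zero, $|v_x|\le\varepsilon^2\sqrt{p_x}\le\varepsilon t|\theta_x|$. Omitting them changes the linear term by at most $\varepsilon t^2$. The coordinates in $B$ contribute at most $3\varepsilon^2r$ in absolute value. Therefore
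$$G(P,f)\ge t\langle\bar v,\theta\rangle-\frac{1+3\varepsilon}2t^2-3\varepsilon^2r.$$
Direct integration gives
$$\mathbb E_\theta\int_0^\infty\Big(t\langle\bar v,\theta\rangle-\frac{1+3\varepsilon}2t^2\Big)_+\frac{2\,dt}t=\frac{2\,\mathbb E_\theta\langle\bar v,\theta\rangle_+^2}{1+3\varepsilon}=\frac{\|\bar v\|^2}{(1+3\varepsilon)(d-1)}.$$

Take $W_P=\{(t,\theta):\sqrt{\varepsilon r}\le t\le4\sqrt r\}$. It lies in the available range of $t$ and has mass $\log(16/\varepsilon)$. The last integrand vanishes for $t>4\sqrt r$, and the range $t<\sqrt{\varepsilon r}$ contributes at most $4\sqrt\varepsilon\,r$. The error term $3\varepsilon^2r$ integrates to $3\varepsilon^2r\log(16/\varepsilon)$ over $W_P$. This proves (8).

**Step 4: sampling the codebook.** Draw $M-1$ codewords independently from $\nu/|\nu|$. For fixed $P$, restrict to the event that exactly one index lies in $W_P$. This gives
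$$\mathbb E\max_iG(P,f_i)_+\ge\frac{M-1}{|\nu|}\Big(1-\frac{\nu(W_P)}{|\nu|}\Big)^{M-2}\int_{W_P}G(P,f)_+\,d\nu.$$
Also, $\mathbb E[r\mathbf 1\{r\ge\varepsilon\beta\}]\ge(1-\varepsilon-o(1))\beta$. Apply (8) and Lemma 3.1(ii), let $\beta\to0$, and then let $\varepsilon\to0$. ∎

### C.2 Proof of Theorem 5.1: Converse

Set $\kappa=2(1+\varepsilon)\beta/\log(1/\beta)$. On the hyperplane $\{v\in\mathbb R^d:\sum_xv_x=0\}$, let $\Pi$ be the orthogonally invariant measure with $\Pi(\|v\|>t)=\kappa/t^2$ for all $t>0$.

Put $t_0^2=\kappa/\varepsilon$ and $t_1^2=\varepsilon^2/d$. Let the law of $V$ agree with $\Pi$ on $\{t_0\le\|v\|\le t_1\}$, and place the remaining mass at zero. That remaining mass is at least $1-\varepsilon$. Take $Y=V$ and $P_x=(1+\sqrt d\,V_x)/d$. The prior is uniform, and for small $\beta$, (7) gives
$$I(X;Y)\ge\frac{\mathbb E\|V\|^2}{2(1+\varepsilon)}=\frac{\kappa}{2(1+\varepsilon)}\log\frac{\varepsilon^3}{d\kappa}\ge\beta.$$
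For any quantizer, (7) also gives
$$I(X;Z)\le\frac1{2(1-\varepsilon)}\sum_z\frac{\|\mathbb E[V\mathbf 1_{Z=z}]\|^2}{\Pr(Z=z)}. \tag{9}$$

For a unit vector $\theta$ in the hyperplane, $\Pr(\langle V,\theta\rangle>t)\le\kappa/(2(d-1)t^2)$. Hence any event $E$ of probability $w$ satisfies
$$\mathbb E[\langle V,\theta\rangle\mathbf 1_E]\le\int_0^\infty\min\Big\{w,\frac\kappa{2(d-1)t^2}\Big\}dt=\sqrt{\frac{2\kappa w}{d-1}}.$$
Thus every summand in (9) is at most $2\kappa/(d-1)$. Since $\mathbb E\|V\|\le2\sqrt{\kappa\varepsilon}$, the summand for the cell containing zero is at most $4\kappa\varepsilon/(1-\varepsilon)$. It follows that
$$I_M(X;Y)\le\frac\kappa{1-\varepsilon}\Big(\frac{M-1}{d-1}+\frac{2\varepsilon}{1-\varepsilon}\Big).$$
Letting $\beta\to0$ and then $\varepsilon\to0$ finishes the proof. ∎

## D Omitted Proofs in Section 6

We use the fact that the Euclidean unit ball in $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$.

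### D.1 Proof of Theorem 6.1

**Upper bound.** Fix $\varepsilon\in(0,1]$ and $u\in(0,2]$, and put $\rho=\sqrt{\varepsilon u}$. The vectors $\sqrt P$ with $\|\sqrt P-\sqrt p\|^2\le u$ lie in a cap of the unit sphere. Comparing the areas of spherical caps shows that a maximal $\rho$-separated subset has at most $(5/\sqrt\varepsilon)^{d-1}$ points.

Tile $\mathbb R_{\ge0}^d$ by half-open cubes of side $\rho/\sqrt d$. A cube meeting a ball of radius $\rho$ lies in the concentric ball of radius $2\rho$. By volume, at most $9^d$ cubes meet each such ball. The vectors $\sqrt P$ above therefore meet at most $9^d(5/\sqrt\varepsilon)^{d-1}$ cubes.

Assign to $P$ the vector $q$ for which $\sqrt q$ is the upper corner of the cube containing $\sqrt P$. Then $q\ge P$ coordinatewise. For $s=\sqrt{P_x/q_x}\le1$, the inequality $\log s\le s-1$ gives
$$\varphi(s^2)\le(1-s)^2(1+2s)\le3(1-s)^2.$$
Consequently, $D(P,q)\le3\|\sqrt q-\sqrt P\|^2\le3\varepsilon u$.

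Use the levels $u=2,1,\frac12,\dots$, stopping at the first that is at most $\min\{\beta,1\}$. There are at most $3L$ levels. Assign $P$ to the smallest level that is at least $\|\sqrt P-\sqrt p\|^2$. Since $\|\sqrt P-\sqrt p\|^2\le\min\{2,D(P,p)\}$, the assigned level satisfies $\mathbb Eu\le3\min\{\beta,1\}$.

The total number of cells is at most $L(C_0/\sqrt\varepsilon)^{d-1}$ with $C_0=1215$. By Lemma 3.1(i), the loss is at most $9\varepsilon\min\{\beta,1\}$. Choosing $\varepsilon=C_0^2(L/M)^{2/(d-1)}\le1$ proves the upper bound.

**Lower bound.** By monotonicity in $\beta$, it suffices to treat $\beta\le1/8$. Let $K=\lfloor\log_4(1/(2\beta))\rfloor\asymp L$, so that $K\le M$, and let $\alpha^2=\beta/K$. Let $a$ equal $a_k=\alpha2^k\le1$ with probability $4^{-k}$ for $1\le k\le K$, and equal zero otherwise.

Independently, let $V$ be uniform on $\{v\in[-1,1]^d:\sum_xv_x=0\}$. This section of the cube has $(d-1)$-dimensional volume at least $2^{d-1}$ (Vaaler, 1979). Hence, for every $c\in\mathbb R^d$ and $t>0$,
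$$\Pr\big(\|V-c\|\le t\sqrt d\big)\le(3t)^{d-1}. \tag{10}$$
Take $Y=(a,V)$ and $P_x=(1+aV_x)/d$. The $\chi^2$ bound gives $I(X;Y)\le\mathbb Ea^2=\beta$.

Fix a quantizer and put $c_z=\mathbb E[aV\mid Z=z]$. All coordinates of $P$ and $\bar P$ are at most $2/d$, so
$$D(P,\bar P)\ge\frac{\|aV-c_Z\|^2}{4d}.$$
Let $\eta=\frac1{60}(K/M)^{1/(d-1)}$. By (10), $\|V\|<\sqrt d/12$ with probability at most $1/4$. Outside this event, $\|a_kV-c_z\|\le\eta a_k\sqrt d$ implies
$$\frac{\|c_z\|}{a_k\sqrt d}\in\Big[\frac1{24},\frac{25}{24}\Big].$$
For each $z$, this is possible for at most five values of $k$. Applying (10) again,
$$\sum_{k=1}^K\Pr\Big(\min_z\|a_kV-c_z\|\le\eta a_k\sqrt d\Big)\le\frac K4+5M(3\eta)^{d-1}\le\frac K2.$$
Since $4^{-k}a_k^2=\alpha^2$, Lemma 3.1(i) gives
$$I(X;Y)-I(X;Z)\ge\frac K2\cdot\frac{\alpha^2\eta^2}4\gtrsim\beta\Big(\frac LM\Big)^{2/(d-1)}.\qquad∎$$

### D.2 Proof of Corollary 6.2

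For $\beta\le1$, Theorem 4.1 gives universal constants $c_1,C_1>0$ such that
$$c_1\min\{1,R/d\}\le\Phi/\beta\le C_1R/d.$$
This proves the lower bound on $M^*$, and the upper bound when $\gamma\le c_1$.

Now let $c_1<\gamma\le1/2$. Apply Theorem 6.1 to each joint law at its own value of $I(X;Y)\ge\beta$. For a large enough universal constant $C_2$, any $M\ge C_2^dL$ loses at most half of $I(X;Y)$. Since $\gamma>c_1$, this gives the stated bound for a suitable $C$. ∎
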